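\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,graphicx}

\newcommand{\s}{\mathbf{s}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Approximate Strong Equilibria in Capacitated Network Design Games\\
with Generalized Cost Sharing: The Threshold Is $n-o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a capacitated cost-sharing connection game, $n$ agents choose paths in a
network with edge capacities and share the cost of the edges they use.
Hanaka, Hirose and Ono replaced equal division by a generalized scheme, in which
each of the $x$ users of an edge of cost $p$ pays an amount between $p/x$ and $p$
that is non-increasing in $x$. They showed that most bounds for Nash equilibria
survive this change, and proposed studying strong equilibria next.
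We show that stability against coalitions does not survive it.
A profile is an $\alpha$-strong equilibrium if no coalition can reduce the cost
of each of its members by a factor greater than $\alpha$.
Under equal division such a profile always exists for $\alpha=O(\log n)$.
Under the generalized scheme one always exists for $\alpha=n$, but we construct
symmetric games on extension-parallel graphs that have none for any
$\alpha<n-\lceil2\sqrt{n\ln n}\,\rceil$.
For symmetric games on these graphs we also prove an upper bound that matches the
order of the second term, so the threshold there is $n-\Theta(\sqrt{n\log n})$.
Moreover, coalitions of two agents already force a factor $\Omega(n)$ in symmetric
games. For asymmetric games on general directed graphs, the thresholds for
coalitions of size at most two and three are $n/2+O(1)$ and $2n/3+O(1)$.
\end{abstract}

\section{Introduction}

The capacitated symmetric cost-sharing connection game (CSCSG) of Feldman and
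Ron~\cite{FR} describes $n$ selfish agents who build a network together.
Each agent selects a path from a common source to a common sink, each edge admits
a limited number of agents, and the users of an edge divide its cost equally.
Hanaka, Hirose and Ono~\cite{HHO} extended the model to account for the overhead of
sharing. In their \emph{generalized cost-sharing scheme}, the share paid on an edge
$e$ of cost $p_e$ may be any non-increasing function $f_e(x)$ of the number $x$ of
users with $f_e(1)=p_e$ and $f_e(x)\ge p_e/x$.

Their main finding is that the theory of Nash equilibria is robust under this
extension. Equilibria still exist, and among the bounds on the Price of Anarchy and
the Price of Stability of CSCSG, only one changes. They conclude by proposing the
study of the Strong Price of Anarchy and the Strong Price of Stability under the
generalized scheme, for both symmetric and asymmetric games.

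These two measures presuppose a profile that is stable against coalitions.
An exact strong equilibrium may fail to exist even under equal division~\cite{FG}.
The usual remedy is to assume that a coalition forms only if all of its members
gain a factor greater than some $\alpha$, and under equal division a logarithmic
$\alpha$ restores existence (see~\cite{Albers} and Proposition~\ref{prop:pot}).
We ask how large $\alpha$ must be under the generalized scheme, and call the
answer the \emph{threshold}.

Sharing reduces a payment by a factor of at most $n$, and it follows easily that
the threshold is at most $n$. We show that this bound can be improved only in
lower-order terms. This holds for symmetric games on a subclass of series-parallel
graphs, where the generalization leaves the Price of Anarchy unchanged.

\begin{table}[t]
\centering
\caption{Thresholds for $n$ agents under the generalized scheme.
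Under equal division, coalitions of size at most $k$ have threshold at most
$H_k=\sum_{i\le k}1/i$ in every column.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|c|c|}
\hline
Coalition & \multicolumn{3}{c|}{Symmetric} & Asymmetric\\ \cline{2-5}
size & parallel-link & extension-parallel & series-parallel, DAG, general & general\\ \hline
any & $1$ & $n-\Theta(\sqrt{n\log n})$ [Thm.~\ref{thm:EP}]
 & \multicolumn{2}{c|}{$n-O(\sqrt{n\log n})$ [Thm.~\ref{thm:main}]}\\ \hline
$\le2$ & $1$ & \multicolumn{2}{c|}{$\Theta(n)$ [Thm.~\ref{thm:small}]}
 & $n/2+O(1)$ [Thm.~\ref{thm:asym}]\\ \hline
$\le3$ & $1$ & \multicolumn{2}{c|}{$\Theta(n)$ [Thm.~\ref{thm:small}]}
 & $2n/3+O(1)$ [Thm.~\ref{thm:asym}]\\ \hline
\end{tabular}}
\end{table}

\subsection{Our contribution}

Table~\ref{tab} summarizes the results.
We first consider coalitions of arbitrary size. We construct a CSCSG on an
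extension-parallel (EP) graph in which, from \emph{every} feasible profile, some
coalition can reduce the cost of each member by a factor of at least
$n-\lceil2\sqrt{n\ln n}\,\rceil$. We then show that the term $\sqrt{n\ln n}$ is
necessary on EP graphs: for large $n$, every CSCSG on such a graph has an
$(n-\frac1{15}\sqrt{n\ln n})$-strong equilibrium. The potential function gives
only the factor $n-1+1/n$, and the proof uses a different argument.

We next consider small coalitions. Although no factor is needed to stop single
agents, a linear factor is needed to stop pairs, even in a CSCSG with six edges.
More precisely, suppose that sharing reduces a payment by a factor of at most
$\rho$, and let the number of agents be arbitrary. Then the threshold is exactly
$(\rho+1)/2$ for pairs, $(2\rho+1)/3$ for coalitions of size at most three, and
$\rho$ for arbitrary coalitions. For asymmetric games with two source-sink pairs,
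we obtain $n/2+O(1)$ and $2n/3+O(1)$ in the first two cases.

All our examples use functions of the kind that appears in
\cite[Lemma~7]{HHO}, where a discount is granted only once enough agents use the
edge. The total payment $xf_e(x)$ on such an edge is not monotone.
Proposition~\ref{prop:pot} shows that every super-logarithmic lower bound needs
this feature.

\subsection{Related work}

Connection games with equal division were introduced by Anshelevich et
al.~\cite{ADK}. Nash equilibria of the capacitated version are analyzed
in~\cite{FR,ER,HHO}. Strong equilibria are due to Aumann~\cite{Aumann}, and their
efficiency, also for bounded coalition size, was studied by Andelman, Feldman and
Mansour~\cite{AFM}.

For uncapacitated connection games, Epstein, Feldman and Mansour~\cite{EFM} relate
the existence of strong equilibria to the network topology. Albers~\cite{Albers}
shows that $O(\log n)$-approximate strong equilibria always exist under equal
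division, and Proposition~\ref{prop:pot} is a routine extension of that bound.
Exact strong equilibria of congestion games with monotone costs are studied
in~\cite{HL,RT}.

The closest work is that of Feldman and Geri~\cite{FG} on CSCSG with equal
division. They prove that a graph always admits an exact strong equilibrium if and
only if it is a series of parallel paths. One of their counterexamples has two
agents and four edges, and its graph is the smallest member of the family used in
Lemma~\ref{lem:fan}. We are not aware of an earlier lower bound for CSCSG that
grows with $n$.

\bigskip
Section~\ref{sec:model} gives the definitions and the basic upper bound.
Section~\ref{sec:any} treats arbitrary coalitions, Section~\ref{sec:small} treats
small coalitions, and Section~\ref{sec:asym} treats asymmetric games.

\section{Model}\label{sec:model}

\subsection{Capacitated Cost-Sharing Connection Games}

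A CSCSG consists of agents $1,\dots,n$, a directed graph $G=(V,E)$ with a source
$s$ and a sink $t$, and a cost $p_e\ge0$ and an integer capacity $c_e\ge0$ for each
edge $e$. A \emph{profile} $\s$ assigns an $s$-$t$ path $s_j$ to each agent $j$.
In the asymmetric version (CACSG), each agent has its own source and sink.
The \emph{load} $x_e(\s)$ is the number of agents using $e$. A profile is
\emph{feasible} if $x_e(\s)\le c_e$ for all $e$, and $e$ is \emph{full} if
equality holds. We assume that a feasible profile exists and consider only
feasible profiles.

\subsection{Cost-Sharing Functions}

Agent $j$ pays $p_j(\s)=\sum_{e\in s_j}f_e(x_e(\s))$. Throughout the paper, the
functions $f_e$ belong to the generalized scheme of~\cite{HHO}, that is,
\[
 f_e\text{ is non-increasing},\qquad f_e(x)\ge p_e/x,\qquad f_e(1)=p_e .
\]
Equal division is the case $f_e(x)=p_e/x$. For $\rho\ge1$, a game has
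\emph{discount at most $\rho$} if $f_e(x)\ge p_e/\rho$ for all $e$ and
$1\le x\le n$. Every game has discount at most $n$.

\subsection{The Existence of Approximate Strong Equilibria}

Let $\alpha\ge1$. An \emph{$\alpha$-deviation} from $\s$ consists of a nonempty set
$C$ of agents and a feasible profile $\s'$ that agrees with $\s$ outside $C$, such
that $\alpha\,p_j(\s')<p_j(\s)$ for all $j\in C$. A feasible profile is an
\emph{$\alpha$-strong equilibrium} ($\alpha$-SE) if it has no $\alpha$-deviation,
and an \emph{$(\alpha,k)$-SE} if it has none with $|C|\le k$. The \emph{threshold}
of a class of games is the infimum of the $\alpha$ for which every game in the
class has an $\alpha$-SE. The \emph{$k$-threshold} is defined in the same way with
$(\alpha,k)$-SE.

Let $\Phi(\s)=\sum_e\sum_{x=1}^{x_e(\s)}f_e(x)$ be Rosenthal's
potential~\cite{Rosenthal}.

\begin{proposition}\label{prop:pot}
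In a CACSG with discount at most $\rho$, a feasible profile minimizing $\Phi$ is a
$(\rho-\frac{\rho-1}{k},\,k)$-SE for every $k$. If $xf_e(x)$ is non-decreasing for
every $e$, it is also an $(H_k,k)$-SE.
\end{proposition}

\begin{proof}
Let $\s$ be a minimizer, and let a feasible $\s'$ agree with $\s$ outside a set $C$
with $|C|\le k$. On edge $e$, let $u_e$ be the number of users outside $C$, and let
$z_e$ and $z'_e$ be the numbers of users from $C$ in $\s$ and $\s'$.
Monotonicity and $\Phi(\s)\le\Phi(\s')$ give
\[
 \sum_{j\in C}p_j(\s)\le\sum_e\sum_{i=1}^{z_e}f_e(u_e+i)
 \le\sum_e\sum_{i=1}^{z'_e}f_e(u_e+i).
\]
For $1\le z\le k$ and $u+z\le n$ we have
\[
 \sum_{i=1}^z f_e(u+i)\le\bigl((z-1)\rho+1\bigr)f_e(u+z)
 \le\Bigl(\rho-\frac{\rho-1}{k}\Bigr)z f_e(u+z).
\]
So the total cost of $C$ drops by a factor of at most $\rho-(\rho-1)/k$, and some
member gains no more than this factor. Under the additional assumption,
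$f_e(u+i)\le\frac{u+z}{u+i}f_e(u+z)\le\frac zi f_e(u+z)$, which gives the factor
$H_k$ instead.
\end{proof}

\subsection{Graph Classes}

A \emph{parallel-link graph} consists of parallel edges from $s$ to $t$.
An \emph{extension-parallel (EP) graph} is a single edge, a parallel composition of
two EP graphs, or a series composition of an EP graph and a single edge, in either
order. Thus
\[
 \text{parallel-link}\subseteq\text{EP}\subseteq\text{series-parallel}
 \subseteq\text{DAG}\subseteq\text{general}.
\]
The $s$-$t$ paths of an EP graph, viewed as edge sets, are the root-leaf paths of
a rooted tree on the same edges (cf.~\cite{HL}). Indeed, a parallel composition
identifies two roots, and a series composition with an edge puts that edge above
the root.

\section{Symmetric Games under Arbitrary Coalitions}\label{sec:any}

\subsection{Parallel-Link Graphs}

On parallel links, the greedy algorithm of Feldman and
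Geri~\cite[Algorithm~1]{FG} still works.

\begin{proposition}\label{prop:links}
Every CSCSG on a parallel-link graph has a $1$-SE.
\end{proposition}

\begin{proof}
While $R>0$ agents remain, choose an unused link of positive capacity that
minimizes $f_e(\min\{c_e,R\})$, and place $\min\{c_e,R\}$ agents on it.
Given a coalition, take a member $j$ placed in the earliest round, and let $R$
refer to that round. The agents of earlier rounds stay and fill their links.
After the deviation, $j$ therefore uses a link $e$ that was available in its round,
with load at most $\min\{c_e,R\}$. Hence $j$ does not gain.
\end{proof}

\subsection{Lower Bound on EP Graphs}

The following game has $n+1$ places for $n$ agents, arranged along a path.
When all discounts are active, the agent who pays most leaves for a private edge,
and this cancels every discount. A coalition can then restore the discounts by
shifting forward one place each.

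\begin{lemma}\label{lem:fan}
Let $n\ge12$ and $m=\lceil2\sqrt{n\ln n}\,\rceil$. There is a CSCSG with $n$ agents
on an EP graph with $2m$ edges that has no $(\alpha,m)$-SE for any $\alpha<n-m$.
\end{lemma}

\begin{proof}
Put $a=n-m\ge1$. Take a path $s=v_0,v_1,\dots,v_m=t$ whose edge
$e_i=(v_{i-1},v_i)$ has capacity $n-i+1$. For $0\le i<m$, add an \emph{exit} edge
$(v_i,t)$ of capacity $1$. This is an EP graph. The exit at $v_0$ has cost $a$, the
other exits have cost $0$, and all exits have constant cost-sharing functions.
Starting from $g_0=0$ and $g_1=1$, define
\[
 p_{e_i}=(n-i+1)(g_i-g_{i-1})\quad(1\le i\le m),\qquad
 g_{i+1}=\frac{p_{e_1}+\dots+p_{e_i}}{a}\quad(1\le i<m).
\]
Let $f_{e_i}(x)=p_{e_i}$ for $x<n-i+1$, and $f_{e_i}(x)=g_i-g_{i-1}$ otherwise.

If $g_0<\dots<g_i$ and $i<m$, then $ag_{i+1}\ge(n-i+1)g_i>ag_i$. By induction the
$g_i$ increase, so the costs $p_{e_i}$ are positive and the functions belong to the
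scheme. The same inequality, with $\ln(1+j/a)\ge j/(a+j)$, gives
\[
 \ln g_m\ge\sum_{j=2}^m\ln\Bigl(1+\frac ja\Bigr)\ge\sum_{j=2}^m\frac jn
 \ge\frac{m^2}{2n}\ge2\ln n .
\]
Hence $g_m\ge a^2$.

For $i<m$, let $P_i$ be the path that takes the exit at $v_i$, and let
$P_m=e_1\cdots e_m$. Each of $P_0,\dots,P_{m-1}$ has one place, and $P_m$ has
$n-m+1$ places. Of these $n+1$ places, exactly $n-i+1$ use $e_i$. So the feasible
profiles are exactly the assignments that leave one place vacant. If the vacancy
is on $P_\ell$, then $e_i$ is full if and only if $i>\ell$.

Suppose that $\ell=0$. An agent on $P_m$ pays $g_m\ge a^2$, and it can move to $P_0$
and pay $a$.

Suppose that $\ell\ge1$. For $0\le i<\ell$, the agent on $P_i$ pays $ag_{i+1}$.
This is the cost of the exit if $i=0$, and it is $p_{e_1}+\dots+p_{e_i}$ otherwise.
Let these $\ell$ agents move simultaneously, each from $P_i$ to $P_{i+1}$. The new
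profile is feasible and has its vacancy on $P_0$, so all of $e_1,\dots,e_m$ are
full. The agent that moved to $P_{i+1}$ now pays $g_{i+1}$.

In both cases, every member of a coalition of size at most $m$ gains a factor of
at least $a>\alpha$.
\end{proof}

Lemma~\ref{lem:fan} and Proposition~\ref{prop:pot} with $\rho=k=n$ yield the
following.

\begin{theorem}\label{thm:main}
Every CACSG with $n$ agents has an $(n-1+1/n)$-SE. For every $n\ge12$, some CSCSG
with $n$ agents on an EP graph has no $\alpha$-SE for any
$\alpha<n-\lceil2\sqrt{n\ln n}\,\rceil$.
\end{theorem}

\subsection{Upper Bound on EP Graphs}

Fix a CSCSG on an EP graph and view its strategies as root-leaf paths of a tree.
The \emph{length} of a path is the sum of its edge costs $p_e$, and the length of
an agent is the length of its current path.

We show that $\alpha$-deviations from a greedy profile come to an end when
$\alpha=n-\frac1{15}\sqrt{n\ln n}$. The idea is as follows. An agent can gain such
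a factor without shortening its path only by joining almost all other agents on
discounted edges. Before it can do so again, most of these discounts must be
cancelled. This needs either a very large coalition or a substantial shortening of
other paths. The greedy start leaves no room for the latter, and the former can
happen only once.

\subsubsection{The greedy profile}

Let the agents $1,\dots,n$ choose in turn a shortest path that contains no full
edge. Call the result $\s^0$, and let $\lambda_1\le\dots\le\lambda_n$ be the chosen
lengths. The next lemma is the standard optimality of the greedy basis of a
laminar matroid.

\begin{lemma}\label{lem:greedy}
The profile $\s^0$ is well defined. For every $y$, no feasible profile has more
agents of length at most $y$ than $\s^0$. Consequently, in a feasible profile, the
lengths of any $i$ agents have product at least $\lambda_1\cdots\lambda_i$.
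\end{lemma}

\begin{proof}
Suppose that, after $i<n$ agents are placed, every path of length at most $y$
contains a full edge, where $y=\infty$ is allowed. Let $K$ be the set of full edges
with no full edge above them. No path contains two edges of $K$, so
$\sum_{e\in K}c_e\le i$. Every path of length at most $y$ meets $K$, so a feasible
profile has at most $i$ agents on such paths. The case $y=\infty$ shows that the
procedure never gets stuck, and finite $y$ gives the second claim. Thus the $i$-th
smallest length in a feasible profile is at least $\lambda_i$ for all $i$, which
gives the last claim.
\end{proof}

We may assume $\lambda_1>0$. Otherwise, put above the root an edge of capacity $n$
with constant share $\varepsilon>0$. If all these games have an $\alpha$-SE, then
a single profile is an $\alpha$-SE for a sequence $\varepsilon\to0$. It is also one
for $\varepsilon=0$, because deviations are defined by strict inequalities.

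We use the parameters
\begin{gather*}
 d=\tfrac1{15}\sqrt{n\ln n},\qquad \alpha=n-d,\qquad \theta=\ln(n/\alpha),\qquad
 r=\lceil2d\rceil,\\
 W=e^{4r\theta},\qquad \eta=n^{-1/4},\qquad M=n^{4/5}.
\end{gather*}
Since $\theta=(1+o(1))d/n$ and $W=n^{8/225+o(1)}$, the following inequalities hold
for all sufficiently large $n$. We assume them for the rest of the section.
\begin{gather}
 e^{3\theta}\le4/3,\qquad 3\theta\le\eta,\qquad
 \max\{r,\ 3n\theta/\eta,\ 2d+2\eta n\}\le M/10,\label{eq:par1}\\
 8W\le n/M-1,\qquad 156\,e^{\eta}W^3\le\alpha,\qquad 78\,\eta W^4\le1 .
 \label{eq:par2}
\end{gather}

\subsubsection{Moves and their lengths}

If the path from the root to the upper end of an edge $e$ has length $y_0$, we say
that $e$ is \emph{at depth $y$} for every $y\in(y_0,y_0+p_e]$. A path of length $L$
has exactly one edge at each depth $y\in(0,L]$. The cost of its user is the
integral of $f_e(x_e)/p_e$ over these depths, and the integrand lies in
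$[1/x_e,1]$.

A \emph{move} is the participation of one agent in one $\alpha$-deviation.
For a move, let $L$ and $q$ be the length and the cost of the agent before the
deviation, and let $L'$ and $q'$ be those after it. Let $\nu(y)$ be the load, after
the deviation, of the edge at depth $y$ of its new path. The function $\nu$ is
non-increasing, and
\begin{equation}\label{eq:move}
 \frac{L'}n\le\int_0^{L'}\frac{dy}{\nu(y)}\le q'<\frac q\alpha\le\frac L\alpha .
\end{equation}
In particular $L'<e^\theta q\le e^\theta L$, so the \emph{waste}
$w=\theta+\ln(L/L')$ of the move is positive. The move is \emph{tight} if
$L'\ge e^{-\eta}L$, and \emph{loose} otherwise.

Call a finite sequence of $\alpha$-deviations starting from $\s^0$ \emph{regular}
if each agent makes at most three tight moves in it.
Lemmas~\ref{lem:count}--\ref{lem:two} concern a fixed regular sequence. In it, the
length of an agent never exceeds $e^{3\theta}$ times any of its earlier lengths.

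\begin{lemma}\label{lem:count}
For every $i$, the agents $1,\dots,i$ together make at most $3i\theta/\eta$ loose
moves and at most $4i$ moves. The total waste of their moves is at most $4i\theta$.
\end{lemma}

\begin{proof}
The sum $S$ of $\ln(L'/L)$ over their moves telescopes, and $S\ge0$ by
Lemma~\ref{lem:greedy}. Each of the at most $3i$ tight moves contributes less than
$\theta$, and each loose move contributes less than $-\eta$. So there are at most
$3i\theta/\eta\le i$ loose moves, and the total waste is at most $4i\theta-S$.
\end{proof}

The \emph{crowd} of a move is the set of agents that use the edge at depth $L'/2$
of the new path immediately after the deviation. It contains the moving agent.

\begin{lemma}\label{lem:crowd}
Fewer than $M/10$ agents lie outside the crowd of a tight move. If $L'\ge L$, then
fewer than $2d$ agents do.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the monotonicity of $\nu$, and~\eqref{eq:move},
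\[
 L'^2\le\int_0^{L'}\nu(y)\,dy\int_0^{L'}\frac{dy}{\nu(y)}
 <\frac{L'}2\bigl(n+\nu(L'/2)\bigr)\frac L\alpha .
\]
Thus $\nu(L'/2)>2\alpha L'/L-n$. The right side is at least $n-2d$ if $L'\ge L$,
and at least $n-2d-2\eta n\ge n-M/10$ if the move is tight.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $Q=\lambda_r$. Every move has $L\le3Q$, and every agent $j>r$ has length at
least $Q/W$ at all times.
\end{lemma}

\begin{proof}
If a move has $L'\ge L$, its crowd contains one of the agents $1,\dots,r$ by
Lemma~\ref{lem:crowd}. Then $L'/2\le e^{3\theta}Q$, so $L'\le3Q$. Hence, for
$y\ge3Q$, an agent of length at most $y$ keeps length at most $y$. The number of
such agents is maximum in $\s^0$, so no agent ever passes from length greater than
$y$ to length at most $y$. A move with $L>3Q$ would have $L'<L$ and would do
exactly this for $y=\max\{3Q,L'\}$.

For the second claim, apply the product bound of Lemma~\ref{lem:greedy} to the
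agents $1,\dots,r-1,j$. The length of $j$ is at least
$\lambda_re^{-3(r-1)\theta}\ge Q/W$.
\end{proof}

\subsubsection{Discounts that persist}

Call a depth $y>0$ \emph{safe} if every move of the sequence with $L\ge y$
satisfies $L'\ge y$ and $\nu(y)>M$.

\begin{lemma}\label{lem:safe}
For every $z>0$, the safe depths in $(0,z]$ have measure at least $z/(6W^3)$.
\end{lemma}

\begin{proof}
Every move satisfies $e^w\le4W$. For the agents $1,\dots,r$ this follows from
Lemma~\ref{lem:count}, and for the others from Lemma~\ref{lem:scale}.

For a given move, let $b\in[0,L']$ be such that $\nu(y)>M$ exactly for
$y\in(0,b]$. By~\eqref{eq:move},
\[
 \frac bn+\frac{L'-b}M<\frac L\alpha=\frac{e^wL'}n .
\]
Put $u=\min\{1,w\}$, so that $e^w-1\le ue^w\le4Wu$. Rearranging and
using~\eqref{eq:par2}, we get
\[
 1-\frac b{L'}<\frac{e^w-1}{n/M-1}\le\frac u2 .
\]
Therefore $b\ge L'/2$ and $\ln(L'/b)\le-\ln(1-u/2)\le u\le w$. It follows that
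$\ln(L/b)\le2w$.

The set $X$ of unsafe depths is the union of the intervals $(b,L]$ over all moves.
For agents $j>r$, these intervals lie in $[Q/(2W),3Q]$ by Lemma~\ref{lem:scale}.
The moves of the other agents have total waste at most $\ln W$. Hence
\[
 \int_X\frac{dy}y\le\ln(6W)+2\ln W=\ln(6W^3).
\]
Let $\mu$ be the measure of the safe depths in $(0,z]$. The set $X\cap(0,z]$ has
measure $z-\mu$, and $1/y$ is decreasing. So $\int_\mu^z dy/y\le\ln(6W^3)$, which
is the claim.
\end{proof}

Call a deviation \emph{large} if its coalition has at least $M/2$ members.

\begin{lemma}\label{lem:persist}
Consider a tight move with new length $L'$. Suppose that an agent of its crowd
makes a tight move in a later deviation, starting from a length
$\hat L\le3WL'$. Then a large deviation occurs strictly between the two deviations.
\end{lemma}

\begin{proof}
Suppose not. For a safe depth $y\le L'/2$, let $e_y$ be the edge at depth $y$ of
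the new path of the first move. The whole crowd uses $e_y$ right after that move.

We claim that no agent leaves $e_y$ in an intermediate deviation. By induction and
Lemma~\ref{lem:crowd}, fewer than $M/10$ agents avoid $e_y$ before such a
deviation. After it, every other edge at depth $y$ has load less than
$M/10+M/2<M$. Since $y$ is safe, a member of the coalition that used $e_y$ ends on
an edge at depth $y$ with load greater than $M$. This edge must be $e_y$, and the
claim follows.

So, just before the later deviation, the agent in question still uses all the edges
$e_y$, and their shares are no larger than right after the first move. At that
earlier time, the integral of $f_{e_y}(x_{e_y})/p_{e_y}$ over the safe $y\le L'/2$
was at most $q'<e^\eta L'/\alpha$. Let $\hat q$ be the cost of the agent just before
the later deviation. The difference $\hat L-\hat q$ is the integral of the
nonnegative function $1-f_e(x_e)/p_e$ along its path. By Lemma~\ref{lem:safe}
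and~\eqref{eq:par2},
\[
 \hat L-\hat q\ge\frac{L'}{12W^3}-\frac{e^\eta L'}\alpha\ge\frac{L'}{13W^3}.
\]
On the other hand, its move is tight, so~\eqref{eq:move} gives
$e^{-\eta}\hat L<e^\theta\hat q$. Hence
\[
 \hat L-\hat q<(\eta+\theta)\hat L\le6\eta WL'\le\frac{L'}{13W^3},
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:two}
In a regular sequence, each agent makes at most two tight moves.
\end{lemma}

\begin{proof}
We first show that there is at most one large deviation. Otherwise, take two with
no large deviation between them. By Lemma~\ref{lem:count} and~\eqref{eq:par1}, the
whole sequence has at most $M/10$ loose moves, and $r\le M/10$. So the first
deviation contains a tight move of an agent $j>r$, and this move has $L'\ge Q/W$.
Fewer than $M/10$ agents lie outside its crowd, so the second deviation contains a
tight move of an agent of the crowd. That move starts from a length of at most
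$3Q\le3WL'$, which contradicts Lemma~\ref{lem:persist}.

Now consider two tight moves of the same agent. The agent belongs to the crowd of
the first, and its length afterwards stays at most $e^{3\theta}L'\le3WL'$. By
Lemma~\ref{lem:persist}, a large deviation lies strictly between the two moves.
Three tight moves would therefore require two large deviations.
\end{proof}

\begin{theorem}\label{thm:EP}
For all sufficiently large $n$, every CSCSG with $n$ agents on an EP graph has an
$(n-\frac1{15}\sqrt{n\ln n})$-SE. Hence the threshold of this class is
$n-\Theta(\sqrt{n\log n})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:two}, a regular sequence remains regular when one more
$\alpha$-deviation is appended. So every finite sequence of $\alpha$-deviations
from $\s^0$ is regular, and it has at most $4n$ moves by Lemma~\ref{lem:count}.
A maximal sequence ends in an $\alpha$-SE. The lower bound is Lemma~\ref{lem:fan}.
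\end{proof}

\section{Symmetric Games under Small Coalitions}\label{sec:small}

The coalitions in Lemma~\ref{lem:fan} grow with $n$. In the next construction, a
few agents from different branches of a tree gather on one path and fill all of its
edges. Each of them gives up at most one discount.

\begin{lemma}\label{lem:tree}
Let $h\ge2$, $k=2^{h-2}+1$ and $c\ge2k$ be integers, and let $1<\rho\le c$. There
is a CSCSG with discount at most $\rho$, on an EP graph with $2^{h+1}-2$ edges,
that has no $(\alpha,k)$-SE for any $\alpha<\rho-(\rho-1)/h$. For $h=2$, it has
$4c-3$ agents.
\end{lemma}

\begin{proof}
Put $D_0=0$, $D_1=1$ and $D_i=2^{i-2}+1$ for $2\le i\le h$. The differences
$\sigma_i=D_i-D_{i-1}$ satisfy $\max\{1,D_{i-1}-1\}\le\sigma_i\le k$. Define
$c_h=c$ and $c_{i-1}=2c_i-\sigma_i$, so that $c_i\ge c$ for all $i$.

Take a complete binary tree of height $h$, directed away from its root $s$.
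Merging the leaves into $t$ gives an EP graph, but we keep the leaves distinct in
our description. There are $n=c_0$ agents. An edge entering level $i$ has capacity
$c_i$ and cost $\rho$. Its share is $\rho$ for loads below $c_i$ and $1$ otherwise.
These functions belong to the scheme because $\rho\le c_i$.

Fix a feasible profile. The \emph{slack} of a vertex at level $i$ is $c_i$ minus
the number of agents that visit it. Slacks are nonnegative, and the root has slack
$0$. If a vertex at level $i-1$ has slack $\delta$, then the slacks of its two
children sum to $\delta+\sigma_i$. Hence every internal vertex has a child of
positive slack, and slacks at level $i$ are at most $D_i$. In particular, every
leaf is visited by at least $c-k\ge k$ agents.

Form a path $P=v_0v_1\cdots v_h$ from the root by always choosing a child of
maximum slack, and let $\delta_i$ be the slack of $v_i$. Since
$\sigma_i\ge\delta_{i-1}-1$, we have
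$\delta_i\ge\lceil(\delta_{i-1}+\sigma_i)/2\rceil\ge\delta_{i-1}$. Therefore
\[
 \delta_0=0,\qquad 1=\delta_1\le\delta_2\le\dots\le\delta_h\le k .
\]
For each $i=1,\dots,h$, start at the sibling of $v_i$, descend through children of
positive slack to a leaf, and select $\delta_i-\delta_{i-1}$ agents of that leaf.
This gives a coalition of size $\delta_h\in[1,k]$. On the path of an agent selected
in step $i$, only the edge entering the sibling of $v_i$ can be full. So the agent
pays at least $(h-1)\rho+1$.

Move the coalition to $P$. The edge entering $v_i$ gains exactly the $\delta_i$
agents selected in steps $1,\dots,i$, and it loses none, so it becomes full. No edge
outside $P$ gains an agent. The new profile is feasible, and every member pays $h$.
Each member thus gains a factor of at least $((h-1)\rho+1)/h=\rho-(\rho-1)/h$.
\end{proof}

\begin{theorem}\label{thm:small}
The following hold for CSCSG on EP graphs, and on every larger graph class.
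\begin{enumerate}
\item[(i)] For games with discount at most $\rho$ and any number of agents, the
$2$-threshold is $(\rho+1)/2$, the $3$-threshold is $(2\rho+1)/3$, and the
threshold is $\rho$.
\item[(ii)] For games with $n$ agents and any $k\ge2$, the $k$-threshold is
$\Theta(n)$. If $n\ge13$ and $n\equiv1\pmod4$, some game with six edges has no
$(\alpha,2)$-SE for any $\alpha<(n+7)/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds, and the case $\rho=1$, follow from Proposition~\ref{prop:pot}.
For~(i), apply Lemma~\ref{lem:tree} with large $c$ and with $h=2$, $h=3$ and
$h\to\infty$. Note that $k=h$ in the first two cases.

For~(ii), take $h=2$ and $\rho=c=(n+3)/4$. For other values of $n\ge13$, add
$i\le3$ agents and an $s$-$t$ edge of cost $0$ and capacity $i$. If this edge is not
full, an agent can move to it and pay $0$. If it is full, the deviation of
Lemma~\ref{lem:tree} applies to the remaining agents.
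\end{proof}

\section{Asymmetric Games}\label{sec:asym}

In Lemma~\ref{lem:tree} the agents are spread over the branches, so the discount is
only a fraction of $n$. With a second source-sink pair, we can send almost all
agents through every edge of positive cost. The resulting graph has directed
cycles.

\begin{theorem}\label{thm:asym}
Fix $h\ge2$ and let $k=2^{h-2}+1$. The $k$-threshold of CACSG with $n$ agents is at
least $(1-1/h)n-O(1)$, even with two source-sink pairs on a directed graph that
depends only on $h$. In particular, the $2$-threshold is $n/2+O(1)$ and the
$3$-threshold is $2n/3+O(1)$.
\end{theorem}

\begin{proof}
Take the graph and the capacities of Lemma~\ref{lem:tree} with $c=2k$, and let
$n_0$ be its number of agents. For $n>n_0$, put $B=n-n_0$ and $\rho=B+c$. List the
edges as $e_1,\dots,e_m$, with deeper levels first.

Replace each $e_i=(u,v)$ by a path $u\to a_i\to b_i\to v$. Its first and last edges
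have cost $0$ and capacity $n$. The middle edge has cost $\rho$ and capacity
$c_{e_i}+B\ge\rho$, and its share is $\rho$ for loads below the capacity and $1$
otherwise. For $i<m$, add a \emph{connector} $(b_i,a_{i+1})$ of cost $0$ and
capacity $B$. Finally, add $B$ agents with source $a_1$ and sink $b_m$.

For $i<m$, let $U_i$ consist of $a_j$, $b_j$ and the head of $e_j$ for all
$j\le i$. By the order of the list, the connector $(b_i,a_{i+1})$ is the only edge
leaving $U_i$. Since $a_1\in U_i$ and $b_m\notin U_i$, every new agent uses all
connectors, and its path is $a_1b_1a_2b_2\cdots a_mb_m$. The new agents thus fill
the connectors and add $B$ to the load of every middle edge.

The feasible profiles therefore correspond to those of Lemma~\ref{lem:tree}, and a
middle edge is full exactly when the original edge is. The deviation constructed
there gains a factor of at least $\rho-(\rho-1)/h=(1-1/h)n-O(1)$. For $h=k\in\{2,3\}$,
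Proposition~\ref{prop:pot} with discount $n$ gives the matching upper bound.
\end{proof}

For pairs we have $n_0=13$ and $\rho=n-9$. So for $n\ge14$, the $2$-threshold lies
between $n/2-4$ and $(n+1)/2$.

\section{Conclusion}

Passing from equal division to the generalized scheme raises the threshold for
approximate strong equilibria from at most $H_n$ to $n-o(n)$. For pairs of agents,
it raises the threshold from at most $3/2$ to $\Theta(n)$. Both effects occur in
symmetric games on EP graphs, whereas parallel links still admit exact strong
equilibria.

Several finer questions remain open. On EP graphs, we have placed the coefficient of
$\sqrt{n\ln n}$ only between $1/15$ and $2$. The proof of Theorem~\ref{thm:EP} uses
the tree structure, and for series-parallel and general graphs our upper bound is
only $n-1+1/n$. We also do not know whether the factor $\rho-(\rho-1)/k$ of
Proposition~\ref{prop:pot} is optimal for fixed $k\ge4$.

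\end{document}
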